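\documentclass[11pt, letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\mk}{MK}
\DeclareMathOperator{\dist}{d}
\newcommand{\scrmk}{\mathcal{MK}^{\sigma}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\numberwithin{equation}{section}

\begin{document}
\title[Embedding disintegrated Monge--Kantorovich spaces]{Embedding disintegrated Monge--Kantorovich spaces\\ into classical ones: obstructions and examples}
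\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kitagawa and Takatsu introduced the disintegrated $(p,q)$-Monge--Kantorovich metrics on metric fiber bundles, and represented them for $p=q$ by a transport problem whose cost takes the value $\infty$. We ask whether they can be represented, even roughly and through an arbitrary nonlinear map, by a classical Monge--Kantorovich metric over a proper metric space. The answer is negative if $p>1$, the base measure is not purely atomic, and the fiber contains a bi-Lipschitz copy of $\R^3$. In that case there is no coarse, uniform, or quasisymmetric embedding into such a space, nor into the quadratic Wasserstein space over $\ell^2$. For $q<\infty$ we construct coarse embeddings when the fiber is $\R$, and when the fiber is proper and the base measure is purely atomic. For fibers $\R^n$ with $n\neq 2$ and base measures that are not purely atomic, a bi-Lipschitz embedding exists exactly when $n=1$ and all exponents equal $2$.
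\end{abstract}
\maketitle

\section{Introduction}
For a complete, separable metric space $(X,\dist_X)$ and $1\le p<\infty$, let $\PP(X)$ be the set of Borel probability measures on $X$ and $\PP_p(X)$ the set of those with finite $p$th moment. The latter carries the \emph{Monge--Kantorovich metric}
\[
\mk_p^X(\mu,\nu)\coloneqq\inf_{\gamma}\|\dist_X\|_{L^p(\gamma)},
\]
where $\gamma$ runs over the couplings of $\mu$ and $\nu$. Kitagawa and Takatsu~\cite{KT} defined a variant in which mass moves only along the fibers of a bundle. This paper studies how far their metrics can be reduced to the classical ones.

We work in the setting of~\cite{KT}. A \emph{metric fiber bundle} $(E,\Omega,\pi,Y)$ consists of complete, separable metric spaces $E$, $\Omega$, $Y$, a continuous surjection $\pi\colon E\to\Omega$, a countable, locally finite open cover $\{U_j\}$ of $\Omega$, and homeomorphisms $\Xi_j\colon U_j\times Y\to\pi^{-1}(U_j)$. Each $\Xi_j(\omega,\cdot)$ is an isometry of $Y$ onto $\pi^{-1}(\{\omega\})$, and the transition maps lie in a group $G$ of isometries of $Y$ with bounded orbits. Fix $\sigma\in\PP(\Omega)$, a point $y_0\in Y$, and a partition of unity $\{\chi_j\}$ subordinate to $\{U_j\}$. If $\mathfrak m\in\PP(E)$ and $\pi_\sharp\mathfrak m=\sigma$, we write $\mathfrak m^\omega$ for the conditional measure of $\mathfrak m$ on the fiber over $\omega$.

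\begin{definition}[\cite{KT}]
Let $1\le p<\infty$ and $1\le q\le\infty$, and put $\delta^\omega_{E,y_0}\coloneqq\sum_j\chi_j(\omega)\delta_{\Xi_j(\omega,y_0)}$. The space $\PP^\sigma_{p,q}(E)$ consists of all $\mathfrak m\in\PP(E)$ with $\pi_\sharp\mathfrak m=\sigma$ and $\mk_p^E(\delta^\bullet_{E,y_0},\mathfrak m^\bullet)\in L^q(\sigma)$. It is equipped with the \emph{disintegrated Monge--Kantorovich metric}
\[
\scrmk_{p,q}(\mathfrak m,\mathfrak n)\coloneqq\left\|\mk_p^E(\mathfrak m^\bullet,\mathfrak n^\bullet)\right\|_{L^q(\sigma)}.
\]
\end{definition}

We call $\sigma$ \emph{purely atomic} if it is concentrated on a countable set, and a metric space \emph{proper} if its closed balls are compact. We use three standard weakenings of the notion of a bi-Lipschitz embedding.

\begin{definition}
For a map $F\colon Z\to Z'$ between metric spaces and $s,t>0$, set
\[
\overline F(s)\coloneqq\sup_{\dist_Z(x,y)\le s}\dist_{Z'}(F(x),F(y)),\qquad
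\underline F(t)\coloneqq\inf_{\dist_Z(x,y)\ge t}\dist_{Z'}(F(x),F(y)),
\]
with $\inf\emptyset=\infty$. The map $F$ is
\begin{itemize}
\item a \emph{coarse embedding} if $\overline F$ is finite and $\underline F(t)\to\infty$ as $t\to\infty$;
\item a \emph{uniform embedding} if $\underline F$ is positive and $\overline F(s)\to0$ as $s\to0$;
\item a \emph{quasisymmetric embedding} if it is injective and, for some homeomorphism $\eta$ of $[0,\infty)$,
\[
\dist_{Z'}(F(x),F(y))\le\eta\left(\frac{\dist_Z(x,y)}{\dist_Z(x,z)}\right)\dist_{Z'}(F(x),F(z))\quad\text{whenever }x\ne z.
\]
\end{itemize}
\end{definition}

We can now state the main result.

\begin{theorem}\label{thm: main}
Let $(E,\Omega,\pi,Y)$ be a metric fiber bundle, $\sigma\in\PP(\Omega)$, $1\le p,r<\infty$, and $1\le q\le\infty$. Let $X$ be either a proper metric space or the sequence space $\ell^r$.
\begin{enumerate}
\item\label{part: lower} Suppose that $p>1$ and that $\sigma$ is not purely atomic. If $Y$ contains a bi-Lipschitz copy of $\R^3$, then every map $F\colon\PP^\sigma_{p,q}(E)\to\PP_r(X)$ satisfies
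\begin{equation}\label{eqn: no gap}
\overline F(s)\ge\underline F(t)\qquad\text{for all }s,t>0.
\end{equation}
In particular, $F$ is neither a coarse nor a uniform embedding. If $Y$ contains a bi-Lipschitz copy of a ball of $\R^3$, then no such map is a quasisymmetric embedding.
\item\label{part: coarse} Suppose that $q<\infty$, and that either $Y=\R$, or $Y$ is proper and $\sigma$ is purely atomic. Then $\PP^\sigma_{p,q}(E)$ embeds coarsely into $\PP_r(X_0)$, where $X_0$ is a proper metric space independent of all the data.
\item\label{part: bilip} Suppose that $Y=\R^n$ and that $\sigma$ is not purely atomic. If $\PP^\sigma_{p,q}(E)$ has a bi-Lipschitz embedding into $\PP_r(X)$, then $p=q=r=2$ and $n\le2$. If $n=1$, then $\PP^\sigma_{2,2}(E)$ has a bi-Lipschitz embedding into $\PP_2(\R)$.
\end{enumerate}
\end{theorem}

Inequality~\eqref{eqn: no gap} assumes no continuity or measurability of $F$. However small $s$ is and however large $t$ is, no map leaves a gap between the image distances of pairs at distance at most $s$ and those of pairs at distance at least $t$. For Euclidean fibers the three parts combine as follows.

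\begin{corollary}
Let $Y=\R^n$ with $n\neq2$, and let $1<p<\infty$ and $1\le q,r<\infty$. Then $\PP^\sigma_{p,q}(E)$ embeds coarsely into $\PP_r(X)$ for some proper $X$ if and only if $n=1$ or $\sigma$ is purely atomic. If $\sigma$ is not purely atomic, it has a bi-Lipschitz embedding into such a space if and only if $n=1$ and $p=q=r=2$.
\end{corollary}

The cases $n=2$ and $p=1$ are only partly decided here; see Remark~\ref{rem: remaining}.

\subsection*{Motivation and literature}
By~\cite[Theorem~1.5]{KT}, the disintegrated metrics share several basic properties of the classical ones: completeness and, under suitable hypotheses, separability, existence of geodesics, and duality. Moreover, \cite[Proposition~4.4]{KT} identifies $(\scrmk_{p,p})^p$ with the value of a single transport problem on $E$, for a cost that is infinite between different fibers. One would like to improve this to a representation by a finite metric on a proper space, since the classical theory would then apply directly. Theorem~\ref{thm: main}~\eqref{part: lower} excludes this under its hypotheses, even if one may change the ground space and the exponent, transform the measures nonlinearly, and distort distances by arbitrary moduli. When the base measure is not purely atomic, it applies to the fibered Wasserstein space of Peszek and Poyato~\cite{PP} on $\R^n\times\R^n$ with $n\ge3$. Its quasisymmetric part then applies, for $p>1$, whenever the fiber is a Riemannian manifold of dimension at least three.

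Much of the literature concerns embeddings \emph{of} Monge--Kantorovich spaces into linear spaces; see~\cite{ANN} for obstructions and~\cite{LM} for recent positive results. As targets, these spaces are very large, and they are used for that reason in machine learning~\cite{FMS}. Bourgain~\cite{Bou} showed that $\PP_1(\ell^1)$ contains all finite metric spaces with uniformly bounded distortion. The closest work to ours is that of Andoni, Naor, and Neiman~\cite{ANN}. They showed that for $r>1$, the space $\PP_r(\R^3)$ contains every finite metric space almost isometrically once its metric is raised to the power $1/r$. There are obstructions to isometric embeddings into $\PP_2(\R^n)$~\cite{Klo} and to bi-Lipschitz embeddings into $\PP_r(\R^3)$~\cite[Theorem~2]{ANN}. However, the universality results show that no inequality on finitely many points can prove~\eqref{eqn: no gap}. Lack of compactness is not the reason either, since $\PP_2(\R)$ contains a bi-Lipschitz copy of $\ell^2$ (Lemma~\ref{lem: lp in line}).

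Our proof applies the theorem of~\cite{ANN} in the fibers of the domain. Independent random variables on the base turn a finite configuration in $\PP_p(Y)$ into an infinite one, indexed by $\N^J$ for a finite set $J$. Distances in this configuration are governed by a submeasure of the set of coordinates in which two indices differ. In the target, we show that the asymptotic cost of changing a set of coordinates dominates an additive measure with the same total mass. A nearly pathological submeasure, of the kind studied by Herer and Christensen~\cite{HC}, makes these two facts incompatible.

The use of iterated weak limits on Hamming-type graphs comes from Kalton and Randrianarivony~\cite{KR}; see also~\cite{BLS}. The construction for part~\eqref{part: coarse} combines partitions of unity, as in Yu's property~A~\cite{Yu} and the work of Dadarlat and Guentner~\cite{DG}, with a map between spheres used by Odell and Schlumprecht~\cite{OS}. Ostrovskii~\cite{Ost} previously applied such maps to coarse embeddings of Hilbert space.

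Section~\ref{sec: prelim} collects the tools. Theorem~\ref{thm: main} is proved in Section~\ref{sec: proof}. Section~\ref{sec: further} characterizes the metric spaces that embed coarsely into a Monge--Kantorovich space over a proper space, and discusses the scope of the lower bound.

\section{Preliminary results}\label{sec: prelim}
Let $L^q(\sigma;\PP_p(Y))$ be the space of Borel maps $\mu_\bullet\colon\Omega\to\PP_p(Y)$, modulo equality $\sigma$-a.e., for which $\mk_p^Y(\delta_{y_0},\mu_\bullet)\in L^q(\sigma)$. Its metric is $\|\mk_p^Y(\mu_\bullet,\nu_\bullet)\|_{L^q(\sigma)}$. For a nontrivial bundle there is no canonical identification of $\PP^\sigma_{p,q}(E)$ with this space. There is one that depends on choices, and this suffices for metric questions.

\begin{lemma}\label{lem: fields}
The spaces $\PP^\sigma_{p,q}(E)$ and $L^q(\sigma;\PP_p(Y))$ are isometric.
\end{lemma}
\begin{proof}
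Choose a Borel partition $\{V_j\}$ of $\Omega$ with $V_j\subset U_j$, and let $\Xi\colon\Omega\times Y\to E$ equal $\Xi_j$ on $V_j\times Y$. Then $\Xi$ is a Borel bijection with Borel inverse, and it is an isometry on each fiber. Hence $\mathfrak m\mapsto(\Xi(\bullet,\cdot)^{-1})_\sharp\mathfrak m^\bullet$ is a bijection from the measures with base marginal $\sigma$ and a.e.\ finite conditional $p$th moments onto the classes of Borel maps $\Omega\to\PP_p(Y)$; see~\cite[Remark~2.2]{KT} for measurability. It preserves distances in each fiber. It sends $\delta^\omega_{E,y_0}$ to a measure concentrated on the bounded set $Gy_0$, so the two integrability conditions agree.
\end{proof}

We use this identification from now on. We also use that passing to quantile functions embeds $\PP_p(\R)$ isometrically into $L^p\coloneqq L^p(0,1)$. The next result is our only input about three-dimensional fibers.

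\begin{theorem}[{\cite[Theorem~1]{ANN}}]\label{thm: ANN}
Let $1<p<\infty$ and let $(Z,\dist_Z)$ be a finite metric space. There are $\lambda>0$ and a map $\iota$ from $Z$ to the finitely supported probability measures on $\R^3$ such that
\[
\lambda\dist_Z(z,z')^{1/p}\le\mk_p^{\R^3}(\iota(z),\iota(z'))\le2\lambda\dist_Z(z,z')^{1/p}\qquad\text{for }z,z'\in Z.
\]
\end{theorem}

In the rest of the paper $X$ and $r$ are as in Theorem~\ref{thm: main}, and $W\coloneqq\mk_r^X$. We fix a free ultrafilter on $\N$ and write $\lim_k$ for the limit along it. The following lemma is an analogue of the Brezis--Lieb lemma~\cite{BL}. For Hilbert spaces, compare the Opial property proved by Naldi and Savar\'e~\cite{NS}.

\begin{lemma}\label{lem: center}
To each bounded sequence $(\mu_k)$ in $\PP_r(X)$ one can assign a \emph{center} $\mu\in\PP_r(X)$ and a \emph{defect} $a\ge0$ such that
\begin{equation}\label{eqn: splitting}
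\lim_kW(\mu_k,\nu)^r=W(\mu,\nu)^r+a\qquad\text{for all }\nu\in\PP_r(X),
\end{equation}
and such that the centers $\mu$, $\mu'$ of any two bounded sequences $(\mu_k)$, $(\mu_k')$ satisfy
\begin{equation}\label{eqn: lsc}
\lim_kW(\mu_k,\mu_k')^r\ge W(\mu,\mu')^r.
\end{equation}
\end{lemma}
\begin{proof}
If $X$ is proper, let $\tau$ be its metric topology, let $X'=X$, and fix any $x_0\in X$. If $X=\ell^r$, let $\tau$ be the topology of coordinatewise convergence, let $X'$ be the finitely supported sequences, and let $x_0=0$. In both cases $\tau$ is separable and metrizable, and it has the same Borel sets as $\dist_X$. Closed balls are $\tau$-compact, and $\dist_X$ is lower semicontinuous for $\tau\times\tau$. For $y\in X'$, the function
\[
c_y(x)\coloneqq\dist_X(x,y)^r-\dist_X(x,x_0)^r
\]
is $\tau$-continuous and satisfies $|c_y(x)|\le C_y(1+\dist_X(x,x_0))^{r-1}$ for some constant $C_y$.

Write $m(\nu)\coloneqq\int\dist_X(x,x_0)^rd\nu(x)$. Since $m(\mu_k)$ is bounded, the sequence $(\mu_k)$ is $\tau$-tight. By Prokhorov's theorem it has a $\tau$-weak limit $\mu$ along the ultrafilter. Lower semicontinuity gives $\mu\in\PP_r(X)$ and $a\coloneqq\lim_km(\mu_k)-m(\mu)\ge0$. Optimal couplings of $\mu_k$ and $\mu_k'$ are also tight, and their limit couples $\mu$ and $\mu'$. Lower semicontinuity then gives~\eqref{eqn: lsc}.

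Both sides of~\eqref{eqn: splitting} are continuous in $\nu$, so we may assume that $\nu=\sum_{i=1}^Ib_i\delta_{y_i}$ with distinct $y_i\in X'$. Put $c\coloneqq(c_{y_1},\dots,c_{y_I})\colon X\to\R^I$. By Kantorovich duality~\cite[Theorem~5.10]{Vil}, every $\rho\in\PP_r(X)$ satisfies
\[
W(\rho,\nu)^r-m(\rho)=\sup_{\psi\in\R^I}\left(\int_{\R^I}\min_i(v_i-\psi_i)\,dc_\sharp\rho(v)+\sum_ib_i\psi_i\right).
\]
The integrands are $1$-Lipschitz in $v$, so the right side is a $1$-Lipschitz function of $c_\sharp\rho\in\PP_1(\R^I)$. By the growth bound on $c$, the measures $c_\sharp\mu_k$ have uniformly integrable first moments. They therefore converge in $\PP_1(\R^I)$ along the ultrafilter, and the limit is $c_\sharp\mu$ because $c$ is $\tau$-continuous. Thus
\[
\lim_k\left(W(\mu_k,\nu)^r-m(\mu_k)\right)=W(\mu,\nu)^r-m(\mu),
\]
which is~\eqref{eqn: splitting}.
\end{proof}

\section{Proof of Theorem~\ref{thm: main}}\label{sec: proof}
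Each part of the theorem is treated in its own subsection.

\subsection{The lower bound}
We begin with an inequality that holds in every target. Let $J=\{1,\dots,K\}$. For $\bk,\bl\in\N^J$ and $S\subset J$, let $\bk^S$ be obtained from $\bk$ by replacing $k_j$ with $l_j$ for each $j\in S$. For a map $g\colon\N^J\to\PP_r(X)$ with bounded image, define
\[
D_g(S)\coloneqq\lim_{k_1}\lim_{l_1}\cdots\lim_{k_K}\lim_{l_K}W(g(\bk),g(\bk^S))^r.
\]
The limit in $l_j$ is taken with $k_j$ fixed, and the ultrafilter is free. When estimating $D_g(S)$ we may therefore assume that $k_j\ne l_j$ for all $j$.

\begin{proposition}\label{prop: covering}
There are $a_1,\dots,a_K\ge0$ such that $D_g(S)\ge2\sum_{j\in S}a_j$ for every $S\subset J$, with equality for $S=J$. Consequently, if each element of $J$ lies in at least $h$ of the sets $S_1,\dots,S_N\subset J$, then
\begin{equation}\label{eqn: covering}
h\,D_g(J)\le\sum_{i=1}^ND_g(S_i).
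\end{equation}
\end{proposition}
\begin{proof}
Set $g_K\coloneqq g$. For $j=K,\dots,1$ and $u\in\N^{j-1}$, let $g_{j-1}(u)$ and $\alpha_j(u)$ be the center and the defect of the sequence $(g_j(u,k))_{k\in\N}$. If $W(g_j(\cdot),\nu)\le C$ for a fixed $\nu$, then~\eqref{eqn: splitting} gives $W(g_{j-1}(\cdot),\nu)\le C$ and $\alpha_j\le C^r$. Hence all these maps are well defined and bounded. Put
\[
a_j\coloneqq\lim_{k_1}\cdots\lim_{k_{j-1}}\alpha_j(k_1,\dots,k_{j-1}).
\]
For $u,v\in\N^{j-1}$, two applications of~\eqref{eqn: splitting} give
\begin{equation}\label{eqn: changed}
\lim_k\lim_lW(g_j(u,k),g_j(v,l))^r=W(g_{j-1}(u),g_{j-1}(v))^r+\alpha_j(u)+\alpha_j(v),
\end{equation}
while~\eqref{eqn: lsc} gives
\begin{equation}\label{eqn: unchanged}
\lim_kW(g_j(u,k),g_j(v,k))^r\ge W(g_{j-1}(u),g_{j-1}(v))^r.
\end{equation}

Evaluate the limits in $D_g(S)$ from the inside out. At step $j$, take for $u$ and $v$ the first $j-1$ entries of $\bk$ and $\bk^S$. Use~\eqref{eqn: changed} if $j\in S$ and~\eqref{eqn: unchanged} otherwise. The $i$th entry of $v$ is exactly one of the variables $k_i$, $l_i$, so the remaining limits send both $\alpha_j(u)$ and $\alpha_j(v)$ to $a_j$. The last distance term vanishes, since $\N^0$ is a single point. This gives $D_g(S)\ge2\sum_{j\in S}a_j$. For $S=J$ only~\eqref{eqn: changed} is used, so equality holds. Summing over the $S_i$ proves~\eqref{eqn: covering}.
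\end{proof}

Next we build configurations in $\PP^\sigma_{p,q}(E)$ that are far from satisfying~\eqref{eqn: covering}. Fix integers $N>M\ge1$. Let $J$ be the set of $M$-element subsets of $\{1,\dots,N\}$, enumerated in any order, and put
\[
S_i\coloneqq\{j\in J\mid i\notin j\}\qquad\text{for }1\le i\le N.
\]
Each $j\in J$ lies in exactly $N-M$ of these sets. For $S\subset J$, let $\phi(S)$ be the least number of the sets $S_i$ needed to cover $S$. Then $\phi$ is monotone and subadditive, and it vanishes only on $\emptyset$. A family $\{S_i\}_{i\in I}$ covers $J$ exactly when $I$ is contained in no $M$-element set. Hence
\begin{equation}\label{eqn: phi}
\phi(S_i)=1,\qquad\phi(J)=M+1.
\end{equation}
The formula $\dist_\phi(\bk,\bl)\coloneqq\phi(\{j\mid k_j\ne l_j\})$ defines a metric on $\N^J$, and likewise on $\{0,1\}^J$.

\begin{lemma}\label{lem: configuration}
Suppose that $p>1$, that $\sigma$ is not purely atomic, and that $Y$ contains a bi-Lipschitz copy of a ball of $\R^3$. There is $L\ge1$, depending only on $Y$, with the following property. For all $N>M\ge1$ there are $s>0$ and $f\colon\N^J\to\PP^\sigma_{p,q}(E)$ such that
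\begin{equation}\label{eqn: configuration}
\frac{s}{L}\dist_\phi(\bk,\bl)^{1/p}\le\scrmk_{p,q}(f(\bk),f(\bl))\le s\dist_\phi(\bk,\bl)^{1/p}.
\end{equation}
If $Y$ contains a bi-Lipschitz copy of $\R^3$, then $s>0$ can be prescribed arbitrarily.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm: ANN} to $(\{0,1\}^J,\dist_\phi)$. Dilate the resulting measures so that they are supported in the given ball, and push them into $Y$. A bi-Lipschitz embedding induces a bijection between couplings, so it changes Monge--Kantorovich distances by at most its own constants. We obtain $\lambda>0$ and $\iota\colon\{0,1\}^J\to\PP_p(Y)$ with
\[
\frac{\lambda}{L_0}\dist_\phi(z,z')^{1/p}\le\mk_p^Y(\iota(z),\iota(z'))\le\lambda\dist_\phi(z,z')^{1/p},
\]
where $L_0$ depends only on $Y$. If all of $\R^3$ is available, every dilation is allowed and $\lambda$ is arbitrary.

Let $\Omega_0$ be the complement of the set of atoms of $\sigma$. The normalized restriction of $\sigma$ to $\Omega_0$ is atomless. It therefore carries independent Borel random variables $\xi_{j,k}$, for $j\in J$ and $k\in\N$, each uniform on $\{0,1\}$. Define
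\[
z_\bk(\omega)\coloneqq(\xi_{j,k_j}(\omega))_{j\in J},\qquad
f(\bk)_\omega\coloneqq
\begin{cases}
\iota(z_\bk(\omega)),&\omega\in\Omega_0,\\
\delta_{y_0},&\omega\notin\Omega_0.
\end{cases}
\]
Each $f(\bk)$ takes finitely many values, so it belongs to $L^q(\sigma;\PP_p(Y))$.

Let $\Delta\coloneqq\{j\mid k_j\ne l_j\}$. The set $A$ of coordinates in which $z_\bk$ and $z_\bl$ differ is uniformly distributed among the subsets of $\Delta$. We always have $\phi(A)\le\phi(\Delta)$. Also $\phi(A)+\phi(\Delta\setminus A)\ge\phi(\Delta)$, and the two summands have the same law. Hence $\phi(A)\ge\phi(\Delta)/2$ with probability at least $1/2$. Since $2^{-1/p}2^{-1/q}\ge1/4$, this proves~\eqref{eqn: configuration} with $s=\lambda\sigma(\Omega_0)^{1/q}$ and $L=4L_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}~\eqref{part: lower}]
\textbf{(The inequality):} Fix $s,t>0$. We may assume $\overline F(s)<\infty$. Choose $M$ with $s(M+1)^{1/p}\ge Lt$. For any $N>M$, take $f$ from Lemma~\ref{lem: configuration} with this value of $s$, and put $g\coloneqq F\circ f$. Changing one coordinate of $\bk$ moves $f(\bk)$ by at most $s$, so the image of $g$ has diameter at most $|J|\,\overline F(s)$. By~\eqref{eqn: phi} and~\eqref{eqn: configuration},
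\[
D_g(S_i)\le\overline F(s)^r,\qquad D_g(J)\ge\underline F(t)^r.
\]
Proposition~\ref{prop: covering} gives $(N-M)\underline F(t)^r\le N\overline F(s)^r$. Letting $N\to\infty$ proves~\eqref{eqn: no gap}. Letting $t\to\infty$ in~\eqref{eqn: no gap} excludes coarse embeddings, and letting $s\to0$ excludes uniform ones.

\noindent\textbf{(Quasisymmetric embeddings):} Suppose $F$ is quasisymmetric with modulus $\eta$. Take $N=2M$, take $f$ from Lemma~\ref{lem: configuration}, and put $g\coloneqq F\circ f$. The map $f$ is injective, and the ratio of any two nonzero distances in its image is at most $\Lambda\coloneqq L(M+1)^{1/p}$. Fix $\bk_0\ne\bl_0$ and let $w\coloneqq W(g(\bk_0),g(\bl_0))>0$. Then $W(g(\bk_0),g(\bk))\le\eta(\Lambda)w$ for every $\bk$, so $g$ is bounded. For $\bk\ne\bl$ we have
\[
w\le W(g(\bk),g(\bk_0))+W(g(\bk),g(\bl_0))\le2\eta(\Lambda)W(g(\bk),g(\bl)),
\]
so $D_g(J)>0$. If $k_j\ne l_j$ for all $j$, then~\eqref{eqn: phi} and~\eqref{eqn: configuration} yield
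\[
W(g(\bk),g(\bk^{S_i}))\le\eta\left(L(M+1)^{-1/p}\right)W(g(\bk),g(\bl)).
\]
Now~\eqref{eqn: covering} with $h=M$ gives $1/2\le\eta(L(M+1)^{-1/p})^r$, which is false for large $M$.
\end{proof}

\subsection{Coarse embeddings}
We first define the space $X_0$. Let $\ell^\infty_N$ be $\R^N$ with the maximum norm. Glue the sets
\[
\{0\}\cup\{v\in\ell^\infty_N\mid\|v\|\ge N\},\qquad N\in\N,
\]
at their origins, and let points $v$, $w$ in different sets have distance $\|v\|+\|w\|$. The resulting space $X_0$ is proper, because a ball contains nonzero points of only finitely many of these sets.

\begin{definition}
A subset of a metric space $Z$ is \emph{$R$-small} if finitely many closed balls of radius $R$ cover it. We say that $Z$ has \emph{property $(\ast)$} if for all $s,\varepsilon>0$ there are $R>0$ and countably many functions $u_i\colon Z\to[0,1]$ such that $\sum_iu_i=1$, each set $\{u_i>0\}$ is $R$-small, and
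\[
\sum_i|u_i(x)-u_i(y)|\le\varepsilon\qquad\text{whenever }\dist_Z(x,y)\le s.
\]
\end{definition}

\begin{remark}\label{rem: pullback}
Suppose that $T\colon Z\to Z'$ has finite $\overline T$, and that for each $R$ there is $R'$ such that the preimage of every closed ball of radius $R$ is $R'$-small. If $Z'$ has property $(\ast)$, then so does $Z$, by composing the $u_i$ with $T$. This applies in particular to every coarse embedding $T$.
\end{remark}

In this subsection we write $\psi(t)\coloneqq\min\{1,\max\{0,2-t\}\}$.

\begin{lemma}\label{lem: star embeds}
A metric space $Z$ with property $(\ast)$ embeds coarsely into $\PP_r(X_0)$.
\end{lemma}
\begin{proof}
Let $\mathbb B$ be the $\ell^r$-sum of the spaces $\ell^\infty_N$, $N\in\N$. It contains an isometric copy of every countable $\ell^r$-sum of finite-dimensional spaces with maximum norms. We embed $Z$ into $\mathbb B$, and then $\mathbb B$ into $\PP_r(X_0)$.

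For $m\in\N$, apply property $(\ast)$ with $s=m$ and $\varepsilon=2^{-mr}$. We may enlarge the resulting radius $R_m$ so that $R_m\ge m2^m$. Let $C_i$ be a finite set of centers of $R_m$-balls covering $\{u_i>0\}$. Define a map into the $\ell^r$-sum over $i$ of the spaces $\ell^\infty(C_i)$ by
\[
\Phi_m(x)\coloneqq\left(u_i(x)^{1/r}\,\psi(\dist_Z(x,c)/R_m)\right)_{i,\ c\in C_i}.
\]
Then $\|\Phi_m(x)\|\le1$. If $\dist_Z(x,y)\le m$, the inequality $|a^{1/r}-b^{1/r}|^r\le|a-b|$ gives
\[
\|\Phi_m(x)-\Phi_m(y)\|\le2^{-m}+m/R_m\le2^{1-m}.
\]
If $\dist_Z(x,y)\ge3R_m$ and $u_i(x)>0$, some $c\in C_i$ has $\dist_Z(x,c)\le R_m$ and hence $\dist_Z(y,c)\ge2R_m$. In this case $\|\Phi_m(x)-\Phi_m(y)\|^r\ge\sum_iu_i(x)=1$. Fix $x_*\in Z$. The map $\Phi\coloneqq(\Phi_m-\Phi_m(x_*))_{m\in\N}$ satisfies
\[
\#\{m\mid3R_m\le\dist_Z(x,y)\}\le\|\Phi(x)-\Phi(y)\|^r\le2^r(\dist_Z(x,y)+1),
\]
so it gives a coarse embedding of $Z$ into $\mathbb B$.

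For $x=(x_N)\in\mathbb B$, put $x'_N\coloneqq x_N$ if $\|x_N\|\ge2^{-N/r}$, and $x_N'\coloneqq0$ otherwise. Then $\|x-x'\|\le1$. With $w_N\coloneqq2^{-N}N^{-r}$, the point $w_N^{-1/r}x_N'$ lies in the $N$th piece of $X_0$. Define
\[
H(x)\coloneqq\sum_Nw_N\delta_{w_N^{-1/r}x_N'}+\Big(1-\sum_Nw_N\Big)\delta_0\in\PP_r(X_0).
\]
Matching atoms with the same index gives $\mk_r^{X_0}(H(x),H(y))\le\|x'-y'\|$. On the other hand, the $N$th atom of $H(x)$ is at distance at least $w_N^{-1/r}\min\{\|x'_N\|,\|x_N'-y_N'\|\}$ from every atom of $H(y)$. Thus
\[
\mk_r^{X_0}(H(x),H(y))^r\ge\sum_N\min\{\|x'_N\|,\|x_N'-y_N'\|\}^r.
\]
Add this to the same inequality with $x$ and $y$ exchanged, and use $\max\{\|x_N'\|,\|y'_N\|\}\ge\|x_N'-y_N'\|/2$. We obtain $\mk_r^{X_0}(H(x),H(y))\ge\|x'-y'\|/4$. Since $\|x'-y'\|$ differs from $\|x-y\|$ by at most $2$, the map $H$ is a coarse embedding.
\end{proof}

\begin{lemma}\label{lem: mixed norm}
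For $1\le p,q<\infty$, the Banach space $L^q(\sigma;L^p)$ has property $(\ast)$.
\end{lemma}
\begin{proof}
\textbf{(Reductions):} The measure $\sigma$ is a Borel image of Lebesgue measure on $(0,1)$, so it suffices to treat $B\coloneqq L^q((0,1);L^p)$. A two-sided Brownian motion $(\mathsf b_t)_{t\in\R}$ satisfies $\|\mathsf b_t-\mathsf b_{t'}\|_{L^{2p}}=c_p|t-t'|^{1/2}$. Hence $h\mapsto\mathsf b_{h(\cdot,\cdot)}$ maps $B$ into a copy of $L^{2q}((0,1);L^{2p})$, and it turns each distance $d$ into $c_pd^{1/2}$. By Remark~\ref{rem: pullback} we may assume $p,q>1$.

The two-parameter Haar system is then an unconditional basis $(e_i)_{i\ge1}$ of $B$~\cite{Cap}. Give $B$ the equivalent norm $(\mathbb E\|\sum_i\epsilon_ix_ie_i\|^2)^{1/2}$, where the $\epsilon_i$ are independent uniform signs. This norm is uniformly smooth, because it identifies $B$ with a subspace of $L^2(L^q(L^p))$. Normalize the $e_i$ and form $\R e_0\oplus_2B$. This space is uniformly smooth, and its norm is a monotone function of the absolute values $|x_i|$, $i\ge0$.

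We will construct a partition of unity on the hyperplane $e_0+B$ that is uniformly continuous as a map into $\ell^1$, and whose members are positive only on $3$-small sets. Composing it with $x\mapsto e_0+\delta x$ for sufficiently small $\delta>0$ then gives property $(\ast)$ for $B$.

\noindent\textbf{(Cutting off the tail):} For $x\in e_0+B$ and $i\ge0$, put
\[
t_i(x)\coloneqq\Big\|\sum_{j>i}x_je_j\Big\|,\qquad\hat x_i\coloneqq\min\{|x_i|,1\},\qquad T(x)\coloneqq\sum_{i\ge0}\psi(t_i(x))\hat x_ie_i.
\]
Each $t_i$ is $1$-Lipschitz, and $t_i(x)$ decreases to $0$ as $i\to\infty$. So $I(x)\coloneqq\{i\mid t_i(x)<2\}$ is a final segment of the indices. Separating its first element shows that $\|\sum_{i\in I(x)}\hat x_ie_i\|\le3$. Given $x$ and $y$, we may assume $I(y)\subset I(x)$, and then
\[
T(x)-T(y)=\sum_{i\in I(x)}\big(\psi(t_i(x))-\psi(t_i(y))\big)\hat x_ie_i+\sum_{i\ge0}\psi(t_i(y))(\hat x_i-\hat y_i)e_i.
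\]
Thus $T$ is $4$-Lipschitz.

Let $i_1$ be the least index with $t_{i_1}(x)\le1$. Then $\|\sum_{i\ge i_1}x_ie_i\|\ge1$, by minimality if $i_1>0$, and because $x_0=1$ if $i_1=0$. The same bound holds with $\hat x_i$ in place of $x_i$, since either one of these $\hat x_i$ equals $1$, or all of them equal $|x_i|$. Therefore $\|T(x)\|\ge1$, and $x\mapsto T(x)/\|T(x)\|$ is Lipschitz.

\noindent\textbf{(The partition of unity):} For a unit vector $z$, let $z^*$ be its norming functional, and following~\cite{OS} put $v_i(z)\coloneqq z_iz^*(e_i)$. Monotonicity of the norm gives $\sum_i|w_i\zeta(e_i)|\le\|w\|\|\zeta\|$ for every vector $w$ and functional $\zeta$. Since $\sum_iv_i(z)=1$, it follows that $v_i(z)\ge0$. It also follows that
\[
\sum_i|v_i(z)-v_i(w)|\le\|z-w\|+\|z^*-w^*\|
\]
for unit vectors $z$ and $w$. By uniform smoothness, $z\mapsto z^*$ is uniformly continuous on the unit sphere~\cite[Appendix~A]{BenL}. Hence the functions
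\[
u_{i,m}(x)\coloneqq v_i\left(\frac{T(x)}{\|T(x)\|}\right)\max\big\{0,1-\big|\|x\|-m\big|\big\},\qquad i,m\ge0,
\]
form a partition of unity that is uniformly continuous into $\ell^1$. If $u_{i,m}(x)>0$, then $t_i(x)<2$ and $\|x\|<m+1$. Such an $x$ lies within distance $2$ of a fixed bounded subset of $e_0+\operatorname{span}\{e_1,\dots,e_i\}$. So $\{u_{i,m}>0\}$ is $3$-small.
\end{proof}

\begin{lemma}\label{lem: atomic}
If $Y$ is proper, $\sigma$ is purely atomic, and $1\le p,q<\infty$, then $L^q(\sigma;\PP_p(Y))$ has property $(\ast)$.
\end{lemma}
\begin{proof}
Let $Q(\mu_\bullet)(\omega,\cdot)$ be the quantile function of $\dist_Y(y_0,\cdot)_\sharp\mu_\omega$. Then $Q$ is a $1$-Lipschitz map into $L^q(\sigma;L^p)$. By Lemma~\ref{lem: mixed norm} and Remark~\ref{rem: pullback}, it suffices to show that the preimage of the closed ball with center $h$ and radius $R$ is $(R+2)$-small.

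By dominated convergence, there are a finite set $A$ of atoms and $\delta\in(0,1)$ such that $\|h\mathds 1_P\|\le1$, where $P$ is the complement of $A\times(0,1-\delta)$ in $\Omega\times(0,1)$. Suppose $\|Q(\mu_\bullet)-h\|\le R$. For $\omega\notin A$, set $\mu'_\omega\coloneqq\delta_{y_0}$. For $\omega\in A$, obtain $\mu_\omega'$ from $\mu_\omega$ by moving to $y_0$ a portion of mass $\delta$ lying farthest from $y_0$. The distance from $\mu_\bullet$ to $\mu'_\bullet$ is at most $\|Q(\mu_\bullet)\mathds 1_P\|\le R+1$. For $\omega\in A$, the measure $\mu'_\omega$ is supported in the closed ball about $y_0$ of radius
\[
Q(\mu_\bullet)(\omega,1-\delta)\le(\|h\|+R)\,\delta^{-1/p}\sigma(\{\omega\})^{-1/q}.
\]
Since $Y$ is proper and $A$ is finite, all such $\mu'_\bullet$ lie in one compact set. Covering this set by finitely many balls of radius $1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}~\eqref{part: coarse}]
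If $Y=\R$, quantile functions embed $\PP^\sigma_{p,q}(E)$ isometrically into $L^q(\sigma;L^p)$. It then has property $(\ast)$ by Lemma~\ref{lem: mixed norm} and Remark~\ref{rem: pullback}. In the other case it has property $(\ast)$ by Lemma~\ref{lem: atomic}. Now apply Lemma~\ref{lem: star embeds}.
\end{proof}

\subsection{Bi-Lipschitz embeddings}
The exponents are detected by the sequence spaces that embed on each side.

\begin{lemma}\label{lem: lp in line}
For $1\le p<\infty$, there is a bi-Lipschitz embedding of $\ell^p$ into $\PP_p(\R)$.
\end{lemma}
\begin{proof}
Splitting each coordinate into its positive and negative parts embeds $\ell^p$ into its own nonnegative cone with bounded distortion. For $c\in\ell^p$, let $h_c\coloneqq\sum_{i\ge1}c_i2^{i/p}\mathds 1_{(0,2^{-i})}$. On $(2^{-m-1},2^{-m})$ with $m\ge1$, this function equals $2^{m/p}c_m'$, where $c'_m\coloneqq\sum_{i\le m}2^{-(m-i)/p}c_i$. Hence $\|h_c\|_{L^p}^p=\frac12\|c'\|_p^p$. The map $c\mapsto c'$ is the inverse of the identity minus $2^{-1/p}$ times the right shift, so it is an isomorphism of $\ell^p$. For $c\ge0$ the function $h_c$ is nonincreasing. For $b,c\ge0$, the laws of $h_b$ and $h_c$ are therefore at $\mk_p^\R$-distance $\|h_{b-c}\|_{L^p}$, which is comparable to $\|b-c\|_p$.
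\end{proof}

The next proof adapts the Hamming graph and approximate midpoint arguments of~\cite{KR}.

\begin{lemma}\label{lem: exponent}
Let $1\le\beta<\infty$. If $\ell^\beta$ has a bi-Lipschitz embedding into $\PP_r(X)$, then $\beta=r$.
\end{lemma}
\begin{proof}
Let $F$ be such an embedding and $\Lambda$ its best Lipschitz constant. Choose $c>0$ with $W(F(x),F(y))\ge c\|x-y\|$ for all $x,y$. Take distinct basis vectors $e_{j,k}$ for $1\le j\le K$ and $k\in\N$. Apply~\eqref{eqn: covering} to $g(\bk)\coloneqq F(\sum_je_{j,k_j})$ and the cover of $J$ by singletons. This gives $c^r(2K)^{r/\beta}\le K\Lambda^r2^{r/\beta}$ for all $K$, so $r\le\beta$.

Fix $\varepsilon,\delta\in(0,1)$. Choose finitely supported $x\ne y$ with $W(F(x),F(y))\ge2(1-\varepsilon)\Lambda d$, where $d\coloneqq\|x-y\|/2$. Put $z_k\coloneqq(x+y)/2+\delta d\,e_k$. For large $k$, the point $z_k$ is at distance $d(1+\delta^\beta)^{1/\beta}$ from both $x$ and $y$. Let $\mu$ and $a$ be the center and the defect of $(F(z_k))$. By~\eqref{eqn: splitting},
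\[
2a=\lim_k\lim_lW(F(z_k),F(z_l))^r\ge(c\delta d)^r.
\]
One of $F(x)$, $F(y)$ is at distance at least $(1-\varepsilon)\Lambda d$ from $\mu$. Taking it as $\nu$ in~\eqref{eqn: splitting} and dividing by $d^r$ gives
\[
(1-\varepsilon)^r\Lambda^r+\tfrac12(c\delta)^r\le\Lambda^r(1+\delta^\beta)^{r/\beta}.
\]
Letting $\varepsilon\to0$ shows that $\delta^r=O(\delta^\beta)$ as $\delta\to0$. Thus $r\ge\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}~\eqref{part: bilip}]
By Lemma~\ref{lem: lp in line}, the constant maps in $L^q(\sigma;\PP_p(\R^n))$ contain a bi-Lipschitz copy of $\ell^p$. The maps whose values are Dirac masses on a fixed line form an isometric copy of $L^q(\sigma)$. If $q=\infty$, this space contains $\ell^\infty$, hence both $\ell^1$ and $\ell^2$, and Lemma~\ref{lem: exponent} excludes an embedding. If $q<\infty$, it contains $\ell^q$, spanned by indicators of disjoint sets. By Khintchine's inequality it also contains an isomorphic copy of $\ell^2$, spanned by independent signs on the atomless part of $\sigma$. Lemma~\ref{lem: exponent} now forces $p=q=r=2$, and part~\eqref{part: lower} forces $n\le2$.

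If $n=1$, then $\PP^\sigma_{2,2}(E)$ is isometric to a subset of the separable Hilbert space $L^2(\sigma;L^2)$. Lemma~\ref{lem: lp in line} provides the embedding into $\PP_2(\R)$.
\end{proof}

\section{Further consequences}\label{sec: further}
The proof of Theorem~\ref{thm: main}~\eqref{part: coarse} also describes intrinsically which spaces embed coarsely into a classical Monge--Kantorovich space over a proper space. The answer does not depend on the exponent.

\begin{corollary}
For a metric space $Z$, the following are equivalent.
\begin{enumerate}
\item[(a)] $Z$ embeds coarsely into $\PP_r(X)$ for some proper $X$ and some $1\le r<\infty$.
\item[(b)] $Z$ has property $(\ast)$.
\item[(c)] $Z$ embeds coarsely into $\PP_r(X_0)$ for every $1\le r<\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{lem: atomic} with a one-point base shows that $\PP_r(X)$ has property $(\ast)$ when $X$ is proper. So (a) implies (b) by Remark~\ref{rem: pullback}. Lemma~\ref{lem: star embeds} shows that (b) implies (c), and (c) implies (a) because $X_0$ is proper.
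\end{proof}

For Euclidean fibers and $p=q$, finite subsets show no trace of the obstruction, even when the ground space of the target is the fiber itself.

\begin{proposition}
Let $Y=\R^n$, $1\le p<\infty$, and $\varepsilon>0$. Every finite subset of $\PP^\sigma_{p,p}(E)$ embeds into $\PP_p(\R^n)$ with bi-Lipschitz distortion at most $1+\varepsilon$.
\end{proposition}
\begin{proof}
Simple maps with compactly supported values are dense in $L^p(\sigma;\PP_p(\R^n))$. We may therefore assume that the given maps are constant on the cells of one finite Borel partition $\{\Omega_i\}$, and that all their values are supported in one closed ball of radius $R$. Choose translates $C_i$ of this ball at mutual distance greater than $2R$. Send a map to the mixture, with weights $\sigma(\Omega_i)$, of its values on the $\Omega_i$ translated into the $C_i$.

Any two such mixtures give the same mass to each $C_i$. If an optimal coupling moved mass between different balls, it would therefore move mass around a cycle of distinct balls. Rematching the points of this cycle within each ball would lower the cost, contradicting cyclical monotonicity. So optimal couplings act within the balls, and the map is isometric on these simple maps.
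\end{proof}

\begin{remark}
Inequality~\eqref{eqn: no gap} cannot be improved by a constant factor. For $q<\infty$ the domain is separable, so it can be partitioned into countably many sets of diameter less than $1$. Send the $i$th set to $\delta_{e_i}\in\PP_r(\ell^r)$. Then $\underline F(1)=2^{1/r}$, and $\overline F(s)\le2^{1/r}$ for all $s$.
\end{remark}

\begin{remark}\label{rem: remaining}
Let $Y=\R^n$ and $q<\infty$, and suppose that $\sigma$ is not purely atomic. We have not decided coarse embeddability when $n=2$, or when $p=1$ and $n\ge2$. For bi-Lipschitz embeddings, the only undecided case is $n=p=q=r=2$.

The proof of~\eqref{eqn: no gap} uses $n\ge3$ and $p>1$ only through Theorem~\ref{thm: ANN}. It works unchanged whenever there is $\theta\in(0,1]$ such that $\PP_p(\R^n)$ contains $(Z,\dist_Z^\theta)$ with uniformly bounded distortion for all finite metric spaces $Z$. A coarse embedding in one of the undecided cases would thus disprove the corresponding universality property. Such properties are the subject of Bourgain's question on $\PP_1(\R^2)$~\cite{Bou} and of the questions in~\cite[Section~1.5]{ANN}.
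\end{remark}

\end{document}
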